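# Lossless Relaxation of Plume-Constrained Rendezvous in an Inverse-Square Field: Where It Holds and Where It Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation of Lu and Liu for fuel-optimal rendezvous is studied in continuous time, with inverse-square gravity, variable mass, an approach corridor, a plume constraint, and interior-point constraints. Every feasible relaxed trajectory is shown to have an arbitrarily close counterpart, with the same mass history and the same states at the constrained times, on which the relaxation is tight outside an explicit set of times. That set requires the plume constraint to be active while the chaser is on the corridor wall, or while the docking axis is horizontal or within arctan(1/2) of nadir. No controllability or normality hypothesis is used. If the set has measure zero for a relaxed optimum, the original problem attains the relaxed minimum. Every relaxed optimum is itself tight outside that set, except at critical thrust bounds, whose logarithmic measure is bounded by the logarithm of a mass ratio. Counterexamples show that the angle arctan(1/2) cannot be reduced and that the wall exception cannot be dropped. They also show that the published equivalence theorem is false as stated.

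## I. Introduction

Onboard planning of rendezvous and proximity operations often begins by replacing the thrust magnitude $\|T\|$ with a slack variable $\eta\ge\|T\|$. The substitution, introduced for planetary landing by Açıkmeşe and Ploen [1], makes the mass equation linear and turns a nonconvex pointing constraint into a convex one [2]. It is called lossless when the optimum satisfies $\|T\|=\eta$.

Lu and Liu [3] applied this relaxation to rendezvous in an inverse-square field. Their main theorem (Proposition 2 of [3]) asserts that the relaxed and original problems have the same solutions. It rests on their Assumption 1, which excludes arcs where the plume constraint is active and $\eta$ is constant and strictly between its bounds.

Other results on lossless relaxation mostly use first-order conditions to exclude a degenerate costate. A class of nonlinear systems is treated under rank conditions in [4]. For linear systems, state-constrained arcs are handled through strong controllability or observability [5,6], and conditions of this type are unified in [7]. The survey [8] describes the restriction to finitely many contacts for general convex state constraints, and [9] treats pointing constraints in discrete time. In general nonlinear problems, a local gap between the relaxed and original infima forces abnormality [10], but the absence of a gap does not give a minimizer.

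First-order conditions degenerate in the most familiar approach geometry. Along a circular orbit, the unit along-track (V-bar) vector solves the primer equation, so the primer can stay parallel to the docking axis. This paper shows that the curvature of gravity can then decide whether the relaxation is lossless.

The main result, Proposition 1, applies to every feasible relaxed trajectory, with any measurable thrust and any set of corridor contacts. It makes the relaxation tight, at exactly the same cost, outside an explicit set of exceptional times. Three consequences follow:

- The original problem attains the relaxed minimum when these times have measure zero (Proposition 2).
- Any positive margin in the plume angle removes the exceptional times (Proposition 3).
- Outside these times, all relaxed optima are tight unless the thrust bound is critical (Proposition 4).

The statement in [3] cannot simply be extended, because it is false. Section VI gives missions that satisfy Assumption 1 and in which the feasible original problem has no solution. One is a V-bar docking on a circular orbit. The results here therefore correct that theorem as well as remove its assumption.

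Several classical ideas are used. The curvature test is of the type developed for singular arcs by Kelley, Kopp and Moyer, and Robbins [11–13]. Its use for exact steering follows second-order controllability theory [14]. Chattering with a fixed-point correction is standard in relaxed control [15], as is gluing by Vitali coverings in differential inclusions [16].

## II. Problem Formulation

Use the dimensionless variables of [3]. Let $g(r)=-r/\|r\|^3$, $V=\dot r$, and $x=(r,V)$. The target position $r_t(t)$ and unit docking axis $n(t)$ are given continuous functions. Put $\rho=r-r_t$ and $P=I-nn^T$. The plume and corridor constraints apply on prescribed closed intervals $I_p,I_c\subset[0,t_f]$, either of which may be empty. Their angles satisfy $0<\theta<\pi$ and $0<\alpha<\pi/2$.

A *feasible process* consists of measurable controls $(T,\eta)$ and a trajectory with $r\neq0$ and $m>0$ such that

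$$\ddot r=g(r)+T/m,\qquad \dot m=-\eta/v_{\rm ex},\qquad x(0)=x_0,\quad m(0)=m_0 \tag{1}$$

$$\|T\|\le\eta\le T_{\max} \tag{2}$$

$$n^TT\le\eta\cos\theta,\qquad t\in I_p \tag{3}$$

$$\rho\in\mathcal C(t):=\{y:\|y\|\cos\alpha\le n^Ty\},\qquad t\in I_c \tag{4}$$

$$x(t_i)\in Z_i,\qquad 0<t_1<\dots<t_l=t_f \tag{5}$$

The sets $Z_i$ are arbitrary; in [3] they are affine. The *relaxed problem* minimizes

$$J=\int_0^{t_f}\eta\,dt=v_{\rm ex}[m_0-m(t_f)] \tag{6}$$

over feasible processes. The *original problem* has the further constraint

$$\|T\|=\eta\quad\text{almost everywhere (a.e.)} \tag{7}$$

## III. Relaxation and Recovery of Exact Solutions

Fix a feasible process, and set $\tau=T/m$, $\sigma=\eta/m$, and $G(t)=Dg(r(t))$. With $\eta$ held fixed, the mass history is fixed and the admissible thrust accelerations form the convex set

$$K(t)=\{u:\|u\|\le\sigma(t),\ \ n^Tu\le\sigma(t)\cos\theta\text{ if }t\in I_p\}$$

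Define the slack times, the slack times with an active plume constraint, and the wall times by

$$\Lambda=\{t:\|\tau\|<\sigma\},\qquad F=\{t\in\Lambda\cap I_p:n^T\tau=\sigma\cos\theta\},\qquad W=\{t\in I_c:\rho\in\partial\mathcal C(t)\}$$

The set $W$ is closed. The set $\Lambda\setminus F$ consists of the times at which $\tau\in\operatorname{int}K(t)$.

For a unit vector $e\perp n$, differentiation gives

$$n^TD^2g(r)[e,e]=\frac{3\,n^Tr}{\|r\|^5}\left(1-\frac{5(e^Tr)^2}{\|r\|^2}\right) \tag{8}$$

Let $\psi(t)$ be the angle between $n$ and the nadir direction $-r$, and let $\psi_0=\arctan(1/2)\approx26.6$ deg, so that $\sin^2\psi_0=1/5$. The ratio $(e^Tr)^2/\|r\|^2$ ranges over $[0,\sin^2\psi]$. Hence Eq. (8) is positive for some $e$ exactly when the following test holds.

*Curvature test:* $\psi(t)>\psi_0$ and $\psi(t)\ne\pi/2$.

A second test is available if $n$ is of class $C^3$. Where $\dot n\ne0$, define along the trajectory

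$$\kappa=\frac{\dot n^T(Gn-\ddot n)}{2\|\dot n\|^2},\qquad \Xi=\dot\kappa+\kappa^2-\|\dot n\|^2-n^TGn \tag{9}$$

*Axis test:* $n\in C^3$, $\dot n(t)\ne0$, and $\Xi(t)\ne0$.

The *exceptional set* of the process is

$$X=\{t\in F:\ t\in W\text{, or both tests fail at }t\} \tag{10}$$

It depends only on the process and the data, and involves no multipliers.

**Lemma 1:** No nonzero solution of $\ddot p=Gp$ is parallel to $n$ on a set of positive measure on which the axis test holds.

*Proof:* Suppose $p=\lambda n$ on such a set $E$, where $\lambda=n^Tp$. A differentiable function that vanishes on $E$ has zero derivative a.e. on $E$. Thus, a.e. on $E$,

$$\dot p=\dot\lambda n+\lambda\dot n,\qquad \ddot\lambda n+2\dot\lambda\dot n+\lambda\ddot n=\lambda Gn$$

Products with $\dot n$ and $n$ give $\dot\lambda=\kappa\lambda$ and $\ddot\lambda=(\|\dot n\|^2+n^TGn)\lambda$. Differentiating the first identity and comparing with the second gives $\lambda\Xi=0$ a.e. on $E$. At some time, therefore, $\lambda=\dot\lambda=0$ and $p=\dot p=0$. This is a contradiction. ∎

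The process will be changed on short intervals $I=[t_0,t_0+\ell]$. A change $v$ in $\tau$ produces the displacement

$$\ddot\delta=g(r+\delta)-g(r)+v,\qquad\delta(t_0)=\dot\delta(t_0)=0 \tag{11}$$

Write $\Phi(v)=(\delta,\dot\delta)(t_0+\ell)\in\mathbb R^6$. For small $\ell$, this is defined whenever $\tau+v\in K(t)$ a.e., and $\|\delta\|+\|\dot\delta\|=O(\ell)$ uniformly in such $v$. By the mean value theorem, Eq. (11) can be read as a linear equation with bounded coefficients. Hence

$$\delta(t)=\int_{t_0}^t(t-s)\,U(t,s)\,v(s)\,ds,\qquad U=\text{identity}+O(\ell) \tag{12}$$

The same formula holds backward from a time with zero data. Let $B$ be the closed unit ball of $\mathbb R^6$.

**Lemma 2:** Let $D\subset\Lambda\setminus(W\cup X)$ be measurable. For almost every $t_0\in D$ and all sufficiently small $\ell$, there are $\beta>0$ and an affine family $v_\xi\in L^\infty(I)$, $\xi\in B$, such that

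1) $v_\xi=0$ outside $D$, and $\tau+v_\xi\in K(t)$ a.e.;

2) $\tau+v_\xi\in\operatorname{int}K(t)$ on a set of positive measure;

3) $\|\Phi(v_\xi)-\beta\xi\|\le\beta/2$.

Appendix A contains the proof, which is where the curvature of gravity enters.

An *$\varepsilon$-modification on $D$* is a feasible process that has the same $\eta$, the same thrust outside $D$, and the same states at all $t_i$, and whose state $x$ is uniformly within $\varepsilon$ of the given one.

**Lemma 3:** For every measurable $D\subset\Lambda\setminus(W\cup X)$ and every $\varepsilon>0$, there is an $\varepsilon$-modification on $D$ that satisfies $\|T\|=\eta$ a.e. on $D$.

*Proof:* Take $t_0$, $\ell$, and $v_\xi$ as in Lemma 2, with $t_0\neq t_i$ for all $i$. Because $t_0\notin W$, we can take $\ell$ so small that $I$ contains no $t_i$ and every admissible change on $I$ respects the corridor and moves the state by less than $\varepsilon$.

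Choose a measurable unit vector $b(t)\perp n(t)$. On $D\cap I$, put $u=\tau+v_\xi$ and

$$h_\pm=-u^Tb\pm\sqrt{(u^Tb)^2+\sigma^2-\|u\|^2}$$

Put $h_\pm=0$ elsewhere. Then $h_-\le0\le h_+$. On $D\cap I$, the vectors $u+h_\pm b$ have norm $\sigma$ and lie in $K(t)$.

Divide $I$ into $N$ equal cells. In each cell, let $h_{\xi,N}$ equal $h_+$ before a switching time and $h_-$ after it. By the intermediate value theorem, the switching time can be chosen to make the integral over the cell zero. Between two such choices $h_+=h_-=0$ a.e., so $h_{\xi,N}$ is unique a.e.

For fixed $N$, the map $\xi\mapsto h_{\xi,N}$ is continuous into $L^1$. Indeed, $h_\pm$ depend continuously on $\xi$, and if $\xi_j\to\xi$, every limit of switching times for $\xi_j$ is a switching time for $\xi$.

The functions $h_{\xi,N}$ are uniformly bounded and have zero cell means. Approximating $b$ in $L^1$ by continuous functions shows that $\int_{t_0}^th_{\xi,N}b\to0$ as $N\to\infty$, uniformly in $t$ and $\xi$. By Gronwall's inequality, for large $N$ the continuous map $\Psi(\xi)=\Phi(v_\xi+h_{\xi,N}b)$ satisfies $\|\Psi(\xi)-\beta\xi\|\le\beta$ on $B$.

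Brouwer's theorem, applied to $\xi\mapsto\xi-\Psi(\xi)/\beta$, gives a zero of $\Psi$. The corresponding control is tight on $D\cap I$, is unchanged elsewhere, and returns exactly to the given trajectory.

The intervals so obtained cover almost all of $D$ in the sense of Vitali. Select countably many disjoint ones that still cover almost all of $D$, and make the changes on all of them. Each displacement vanishes with its derivative at both ends of its interval, and the second derivatives are uniformly bounded. Their sum therefore solves the equation of motion and gives the required process. ∎

**Lemma 4:** For every measurable $D\subset\Lambda\setminus F$ and every $\varepsilon>0$, there is an $\varepsilon$-modification on $D$ for which almost every $t\in D$ is not a wall time and has thrust acceleration in $\operatorname{int}K(t)$.

Appendix B contains the proof. The main result now follows.

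**Proposition 1:** Let a feasible process have exceptional set $X$, and let $\varepsilon>0$. There is a feasible process with the same $\eta$, the same mass history, and the same states at all $t_i$, whose state is uniformly within $\varepsilon$ of the given one, and whose thrust satisfies

$$\|T\|=\eta\quad\text{a.e. outside }X$$

The thrust is changed only on $\Lambda\setminus X$.

*Proof:* Because $F\cap W\subset X\subset F$, the set $\Lambda\setminus X$ is the disjoint union of $D_1=\Lambda\setminus(W\cup X)$ and $D_2=(\Lambda\setminus F)\cap W$.

Apply Lemma 3 on $D_1$. The thrust on $D_2$ is unchanged, so Lemma 4 applies to the new process on $D_2$. Afterward, almost every time in $D_2$ is a slack time that is neither a wall time nor exceptional. Apply Lemma 3 on those times. The last two steps leave the thrust on $D_1$ unchanged. Use $\varepsilon/3$ in each step. ∎

**Proposition 2:** Suppose that a solution of the relaxed problem has an exceptional set of measure zero. Then the original problem attains the same minimum, and each of its solutions solves the relaxed problem. The given trajectory is a uniform limit of optimal trajectories of the original problem.

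The hypothesis always holds if there is no plume constraint. It also holds if $F\cap W$ has measure zero and one of the following is true:

1) The curvature test holds on $I_p$.

2) $I_p\subset I_c$ and $n^Tr_t\ge0$ on $I_p$. This covers both V-bar directions, both cross-track directions, and the zenith direction, for any target orbit.

3) The target is on a Keplerian orbit with nonzero angular momentum, $n=-r_t/\|r_t\|$, and during $I_p$ the chaser state stays within a certain distance of the target state. This distance is positive and depends only on the target motion.

*Proof:* The first three assertions follow from Proposition 1, since every process of the original problem is feasible for the relaxed one. Without a plume constraint, $F$ is empty. Case 1 follows from Eq. (10).

In case 2, $n^T\rho>0$ at times in $I_p\setminus W$. Hence $n^Tr>0$ and $\psi>\pi/2$.

In case 3, put $R=\|r_t\|$ and $\omega=\|\dot n\|$, so that $R^2\omega$ is constant. Along the target trajectory, $Gn=2n/R^3$ and $\kappa=-\dot\omega/(2\omega)=\dot R/R$. Thus $\dot\kappa+\kappa^2=\ddot R/R=\omega^2-1/R^3$, and $\Xi=-3/R^3$. Since $\Xi$ is a continuous function of $(t,r,V)$, the axis test holds near the target state. ∎

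A margin in the plume angle removes all exceptions. Let $J_{\rm rel}(\theta)$ and $J_{\rm orig}(\theta)$ be the two infima, taken as $+\infty$ for an infeasible problem.

**Proposition 3:** Let $\theta<\theta'<\pi$. Every feasible relaxed process for the angle $\theta'$ is a uniform limit, in the state, of original processes for the angle $\theta$ with exactly the same cost. Consequently

$$J_{\rm rel}(\theta)\le J_{\rm orig}(\theta)\le J_{\rm rel}(\theta')$$

and $J_{\rm rel}(\theta)=J_{\rm orig}(\theta)$ for all but countably many $\theta$.

*Proof:* On $\Lambda\cap I_p$ we have $\eta>0$, so $n^TT\le\eta\cos\theta'<\eta\cos\theta$. Hence $F$ is empty for the angle $\theta$, and Proposition 1 applies. The monotone function $J_{\rm rel}$ has at most countably many discontinuities. ∎

## IV. Tightness of All Optimal Solutions

Proposition 2 produces one tight optimum. Another relaxed optimum may still have slack, because spending propellant without thrust lightens the chaser and raises its later acceleration. This can be optimal only in a narrow range of thrust bounds.

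Let $M(T_{\max})$ be the supremum of the final mass in the relaxed problem. Call a feasible thrust bound *critical* if

$$\liminf_{s\downarrow0}\ \frac1s\ln\frac{M(e^sT_{\max})}{M(T_{\max})}\ge1 \tag{13}$$

**Proposition 4:** If $T_{\max}$ is not critical, every relaxed solution satisfies $\|T\|=\eta$ a.e. outside its exceptional set. If the relaxed problem is feasible for a bound $T_0$, then

$$\int_{\{T_{\max}\ge T_0\ \text{critical}\}}\frac{dT_{\max}}{T_{\max}}\le\ln\frac{m_0}{M(T_0)} \tag{14}$$

*Proof:* Suppose that $\Lambda\setminus X$ has positive measure for some relaxed solution. We first find a relaxed solution with $\tau\in\operatorname{int}K(t)$ on a set of positive measure. If $\Lambda\setminus F$ has positive measure, the given solution will do. Otherwise, apply Lemma 2 to $D=F\setminus X$, on an interval chosen as in the proof of Lemma 3. Brouwer's theorem gives $\xi$ with $\Phi(v_\xi)=0$, and $\tau+v_\xi$ will do.

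For this solution there is a set $E$ of measure $|E|>0$ on which $\sigma$ can be lowered by any sufficiently small $k>0$ while $\tau$ remains admissible. Do so, and keep $\tau$ fixed. The path $r(t)$ is unchanged. With $s=k|E|/v_{\rm ex}$, the mass grows by a factor of at most $e^s$, and by exactly $e^s$ at $t_f$.

The new process is feasible for the bound $e^sT_{\max}$. Hence $M(e^sT_{\max})\ge e^sM(T_{\max})$ for all small $s>0$, so $T_{\max}$ is critical.

The function $s\mapsto\ln M(e^sT_0)$ is nondecreasing and bounded above by $\ln m_0$. The integral of its derivative over $s\geq0$ is therefore at most $\ln[m_0/M(T_0)]$. The derivative is at least one at almost every critical level, which proves Eq. (14). ∎

For a mission that needs 1% of its mass as propellant at $T_0$, the right side of Eq. (14) is about 0.01. If the bound on $\eta$ is replaced by a bound on $\sigma$, the same saving contradicts optimality directly, and no levels need to be excluded.

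## V. J₂ Harmonic and Drag

Replace $g(r)$ by a force $f(t,r,V)$ per unit mass that is of class $C^2$ near the trajectory and does not depend on $m$. This includes the models in Sec. VI of [3] when the density is smooth and $V\ne0$. Drop the axis test, and replace the curvature test by the existence of $e\perp n$ with

$$\begin{cases}n^Tf_{rr}[e,e]>0,&\text{if }f\text{ does not depend on }V\\ n^Tf_{VV}[e,e]>0,&\text{otherwise}\end{cases} \tag{15}$$

Propositions 1, 3, and 4 then remain valid, as does Proposition 2 apart from cases 2 and 3. Only the proof of Lemma 2 changes, as described at the end of Appendix A.

With $J_2$ alone, Eq. (15) asks that a $2\times2$ symmetric matrix have a positive eigenvalue. For drag $-k(r)\|V\|V$ with $k>0$, and a unit vector $e\perp n$,

$$n^Tf_{VV}[e,e]=-k\,\frac{n^TV}{\|V\|}\left(1-\frac{(e^TV)^2}{\|V\|^2}\right)$$

With drag, the test therefore becomes $n^TV<0$. It replaces the gravity test, however weak the drag is.

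## VI. Counterexamples

The proof in [3] has two gaps. Its Eq. (31) can hold with a zero multiplier for $\|T\|\le\eta$ when the primer is a positive multiple of $n$. Its Lemma 4 saves propellant on one interval without checking that the heavier chaser can fly the rest of the trajectory. Both gaps lead to counterexamples with the dynamics of Eq. (1).

### A. Propellant Dumping

Impose no plume or corridor constraint. Take a short first leg $[0,t_1]$, and require $x(t_1)$ to equal its ballistic value. Choose $\bar m<m_0$ reachable at $t_1$. Let the terminal state be the one reached from there, with mass $\bar m$, by full thrust in a fixed direction for a short time $\ell$.

The relaxed problem is feasible. It has a solution by Filippov's theorem [17], because the system is control-affine, the control set is compact and convex, the states stay in a compact set with $r\neq0$ and $m>0$, and the constraints are closed.

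Relative to ballistic flight, the second leg needs a velocity change of $T_{\max}\ell/\bar m+O(\ell^2)$. A chaser that starts it with mass $m_0$ can produce at most $T_{\max}\ell/m_0+O(\ell^2)$. For small $\ell$, every solution therefore has $m(t_1)<m_0$.

Setting $T=0$ on the first leg and keeping $\eta$ gives a relaxed solution that violates Eq. (7). The restriction on $T_{\max}$ in Proposition 4 cannot be removed.

### B. Docking Missions Without a Minimizer

**Proposition 5:** Let $0<\theta<\pi/2$. In each of the following cases there is a mission with a ballistic target, $I_p=I_c=[0,t_f]$, no interior-point constraints, and $x(t_f)$ equal to the target state, with these properties. The relaxed solution is unique, satisfies Assumption 1 of [3], and violates Eq. (7) throughout its final burn. The original problem is feasible and has the same infimum, but has no solution.

1) The angle $\alpha$ is arbitrary, $\psi$ takes any prescribed value in $[0,\psi_0)$ at ignition, and $n(t)$ is a suitably chosen $C^2$ axis. The relaxed solution touches the wall only at $t_f$.

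2) The angles satisfy $\alpha<\theta$, the target orbit is circular, and $n$ is the V-bar direction.

The proof occupies the rest of this section. Shift time to $[-\ell,\ell]$, fix $T_{\max}>0$, and set $m_0=1$. Positive constants $c,C$ are independent of the small parameter $\ell$.

The reference process coasts for $t<0$. For $t\ge0$ it has

$$\sigma^*=\frac{T_{\max}}{1-T_{\max}t/v_{\rm ex}},\qquad n^T\tau^*=\sigma^*\cos\theta,\qquad\|\tau^*\|<\sigma^* \tag{16}$$

It satisfies Assumption 1 because $\eta^*\in\{0,T_{\max}\}$. The initial state of the mission is that of the reference.

Consider any feasible process with $J\le J^*$. Put $G=Dg(r^*)$ and

$$\delta=r-r^*,\qquad\zeta=n^T\delta,\qquad \mathcal N=g(r)-g(r^*)-G\delta$$

Then $\|\delta\|+\|\rho\|\le C\ell^2$ and $\|\mathcal N\|\le C\|\delta\|^2$.

**Lemma 5:** Suppose that $\|\dot n\|,\|\ddot n\|\le C$. Let $p$ have a Lipschitz derivative and satisfy $\|p\|\le C$ and $\ddot p=Gp-\mu\nu$, where $\mu\ge0$ vanishes on the coast. Suppose that the following hold for every such competing process.

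1) On the burn, $p=\lambda n$ with $\lambda\ge c$, and $\mu\nu^T\delta\le0$.

2) The function $S(t)=\max\{p^Tu:\|u\|\le1,\ n^Tu\le\cos\theta\}$ is Lipschitz, with $S\ge c$ and $\dot S\ge c$ a.e.

3) On the burn, $p^T\mathcal N-\mu|\nu^T\delta|\le-c\|\delta\|^2+C\zeta^2$.

Then, for small $\ell$, the reference is the unique relaxed solution.

*Proof:* Define $\Delta(t)=\int_t^\ell(\sigma^*-\sigma)$ and $\gamma=S\sigma-p^T\tau\ge0$. Since $m(\ell)\ge m^*(\ell)$, for $t\ge0$ we have

$$\int_t^\ell\sigma\le v_{\rm ex}\ln\left(1+\frac{T_{\max}(\ell-t)}{v_{\rm ex}m(\ell)}\right)\le\int_t^\ell\sigma^*$$

For $t<0$ we have $\int_t^\ell\sigma\le\int_{-\ell}^\ell\sigma\le\int_t^\ell\sigma^*$. Thus $\Delta\ge0$ everywhere.

Both $\delta$ and $\dot\delta$ vanish at $\pm\ell$, so $\int(p^T\ddot\delta-\ddot p^T\delta)=0$. Using $p^T\tau^*=S\sigma^*$ and integrating $S(\sigma^*-\sigma)$ by parts gives

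$$S(-\ell)\Delta(-\ell)+\int_{-\ell}^\ell(\dot S\Delta+\gamma)=\int_{-\ell}^\ell\left(p^T\mathcal N-\mu|\nu^T\delta|\right) \tag{17}$$

Set $\Gamma=\Delta(-\ell)+\int_{-\ell}^\ell(\Delta+\gamma)$ and $\Theta=\int_0^\ell\|\delta\|^2$. Then $\Gamma\le C\ell$, and the left side of Eq. (17) is at least $c\Gamma$.

On the coast, $\int_{-\ell}^t\|\tau\|\le\Delta(t)-\Delta(-\ell)\le\Delta(t)$. Integrating the equation for $\delta$ twice gives $\|\delta\|\le C\Gamma$ there. Hence

$$\int_{-\ell}^0\|\delta\|^2\le C\ell^2\Gamma \tag{18}$$

On the burn,

$$\ddot\zeta=-(\sigma^*-\sigma)\cos\theta-\gamma/\lambda+2\frac{d}{dt}(\dot n^T\delta)+O(\|\delta\|)$$

Integrating twice backward from $\ell$ gives $|\zeta|\le C(\Gamma+\int_0^\ell\|\delta\|)$. Hence

$$\int_0^\ell\zeta^2\le C\ell^2(\Gamma+\Theta) \tag{19}$$

Equations (17)–(19) and condition 3 give $c(\Gamma+\Theta)\le C\ell^2(\Gamma+\Theta)$. For small $\ell$ this forces $\Gamma=\Theta=0$. Then $\delta=0$ and $\sigma=\sigma^*$ a.e., so the two processes coincide. ∎

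### C. Docking Axis Near Nadir

Choose $r^*(0)\ne0$, any velocity, and a unit vector $n_0$ at the prescribed angle from nadir. On $[-\ell,\ell]$, solve

$$\ddot r^*=g(r^*)+\sigma^*\cos\theta\,\frac{p}{\|p\|},\qquad\ddot p=Gp,\qquad p(0)=\dot p(0)=n_0$$

Set $n=p/\|p\|$, $\lambda=\|p\|$, and $\mu=0$. Let the target follow the ballistic trajectory through $x^*(\ell)$.

By the backward form of Eq. (12), $\rho^*(t)$ is nonzero and within an angle $O(\ell)$ of $n(t)$ for $t<\ell$. The reference is therefore strictly inside the corridor until docking.

Here $S=\lambda\cos\theta$, with $\lambda,\dot\lambda=1+O(\ell)$. This gives conditions 1 and 2 of Lemma 5. Since $\psi<\psi_0$, the form in Eq. (8) is uniformly negative definite on $n^\perp$ for small $\ell$. Thus

$$p^T\mathcal N=\tfrac12\lambda\,n^TD^2g(r^*)[\delta,\delta]+O(\|\delta\|^3)\le-c\|\delta\|^2+C\zeta^2$$

which is condition 3.

### D. V-Bar Docking Along the Wall

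Let $\omega$ be the orbital rate of the target and $e$ its outward radial unit vector. Then $\dot n=-\omega e$ and $\dot e=\omega n$. Define a generator of the corridor and its outward normal by

$$d=n\cos\alpha+e\sin\alpha,\qquad\nu=e\cos\alpha-n\sin\alpha$$

For planar motion $\rho=qd+y\nu$,

$$\ddot\rho=(\ddot q+2\omega\dot y-\omega^2q)\,d+(\ddot y-2\omega\dot q-\omega^2y)\,\nu \tag{20}$$

On the burn, take $y=0$ and $q(\ell)=\dot q(\ell)=0$. The condition $n^T\tau^*=\sigma^*\cos\theta$ is then a differential equation for $q$. It gives

$$\ddot q=A+O(\ell),\qquad\|\tau^*\|=A+O(\ell),\qquad A=T_{\max}\cos\theta/\cos\alpha$$

Because $\alpha<\theta$, we have $A<T_{\max}$, and Eq. (16) holds.

Continue backward ballistically from $t=0$. On the coast, Eq. (20) gives $\dot q=-A\ell+O(\ell^2)$ and $\ddot y=-2\omega A\ell+O(\ell^2)$. Hence $q\ge c\ell^2$ and $-C\ell^3\le y\le0$, so the coast lies in the corridor.

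On the burn, put $p=\lambda n$, so that $\ddot p=(\ddot\lambda-\omega^2\lambda)n-2\omega\dot\lambda e$. The vector $Gn$ lies in the orbital plane and equals $-\omega^2n+O(\ell^2)$. The $d$ component of $\ddot p=Gp-\mu\nu$ is a linear equation for $\lambda$, which we solve with $\lambda(0)=\dot\lambda(0)=1$. The $\nu$ component defines $\mu$. The results are

$$\ddot\lambda=2\omega\dot\lambda\tan\alpha+O(\ell^2),\qquad\mu=\frac{2\omega\dot\lambda}{\cos\alpha}+O(\ell^2)\ge c$$

The corridor lies in the half-space $\nu^T\rho\le0$, and $\nu^T\rho^*=0$. Thus condition 1 holds.

Extend $p$ to the coast by $\ddot p=Gp$, with $p$ and $\dot p$ continuous. Both $Pp$ and its derivative vanish at $t=0$, so that derivative is $O(\ell)$. Since $p$ is close to $n$,

$$S=n^Tp\cos\theta+\|Pp\|\sin\theta$$

Therefore $S$ and $\dot S$ equal $\cos\theta+O(\ell)$, and condition 2 holds.

For condition 3, write a competing $\rho$ in components $(\rho_n,\rho_e,\rho_k)$ along $n$, $e$, and the orbit normal. On the burn, $|\nu^T\delta|=(\rho_n\tan\alpha-\rho_e)\cos\alpha$. The corridor constraint gives

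$$\delta_k^2=\rho_k^2\le(\rho_n\tan\alpha-\rho_e)(\rho_n\tan\alpha+\rho_e)\le C\ell^2|\nu^T\delta|$$

Also $\nu^T\delta=\delta_e\cos\alpha-\zeta\sin\alpha$, and $|\nu^T\delta|\le C\ell^2$. Together these give

$$\|\delta\|^2\le C\zeta^2+C\ell^2|\nu^T\delta|$$

Since $p^T\mathcal N\le C\|\delta\|^2$ and $\mu\ge c$, condition 3 follows for small $\ell$.

### E. Completion of the Proof

In both cases, Lemma 5 shows that the reference is the unique relaxed solution. It violates Eq. (7) on the burn.

Fix $\ell$ small. Choose a smooth $\chi$ with values in $[0,1]$ that vanishes near $-\ell$ and equals one on $[0,\ell]$. The path $\rho_\varepsilon=(1-\varepsilon\chi)\rho^*$ satisfies the corridor and boundary conditions.

On the burn, its thrust acceleration is $(1-\varepsilon)\tau^*+O(\varepsilon\|\rho^*\|^2)$. Since $\|\rho^*\|=O(\ell^2)$, this lies in the interior of $K(t)$ for $\sigma=\sigma^*$. On the coast, the acceleration is $O(\varepsilon)$, and it lies in the interior of $K(t)$ if $\sigma$ is a sufficiently large fixed multiple of $\varepsilon$.

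The resulting mass is at most $m^*$, so the thrust bound holds for small $\varepsilon$. This process has $F=\emptyset$ and cost $J^*+O(\varepsilon)$. Proposition 1 converts it into a process of the original problem with the same cost.

The original problem is thus feasible, with infimum $J^*$. A minimizer would also solve the relaxed problem, which contradicts uniqueness. This proves Proposition 5. ∎

## VII. Conclusions

In an inverse-square field, any feasible relaxed rendezvous trajectory can be made tight at no cost outside an explicit set of times. Those times require an active plume constraint together with wall contact, a horizontal docking axis, or an axis within arctan(1/2) of nadir. Among general axis motions the nadir angle is sharp, and the wall exception occurs in V-bar docking whenever $\alpha<\theta<\pi/2$. Any positive margin in the plume angle removes these exceptions.

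The cases $\psi=\psi_0$ and $\psi=\pi/2$ are left undecided when the axis test fails. The recovered thrust is measurable and may switch infinitely often. The relaxed problem still contains nonlinear gravity, and no claim is made about its discretization or about convergence of the successive solution method of [3].

## Appendix A: Proof of Lemma 2

The set $D$ is a countable union of measurable sets $E$ of three kinds. For each there is $k>0$ such that $\|\tau\|\le\sigma-k$ on $E$, and one of the following holds throughout $E$:

a) the ball of radius $k$ about $\tau$ lies in $K(t)$;

b) $t\in F$ and the axis test holds;

c) $t\in F$ and the curvature test holds.

It suffices to treat a density point $t_0\in E$ with $t_0<t_f$. Let $\mathcal V$ be the convex cone of bounded functions supported in $E\cap I$. In cases b and c, impose also $n^Tv\le0$. Every $v\in\mathcal V$ with $\|v\|_\infty<k$ is an admissible change.

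Expand

$$\Phi(v)=Lv+Q(v)+o(\|v\|_\infty^2)$$

with $L$ linear and $Q$ quadratic and continuous. For $y=(y_1,y_2)\in\mathbb R^6$, let $p$ solve $\ddot p=Gp$ with $p=y_2$ and $\dot p=-y_1$ at $t_0+\ell$. Integration by parts gives

$$y^TLv=\int_Ip^Tv,\qquad y^TQ(v)=\frac12\int_Ip^TD^2g(r)[\delta_v,\delta_v] \tag{A1}$$

where $\ddot\delta_v=G\delta_v+v$ with zero initial data.

We claim that, for all small $\ell$, there is $v^\circ\in\mathcal V$ with

$$n^Tv^\circ=0,\qquad Lv^\circ=0,\qquad-Q(v^\circ)\in\operatorname{int}(L\mathcal V) \tag{A2}$$

By separation, the last condition holds if $y^TQ(v^\circ)>0$ for every nonzero $y$ in the polar cone of $L\mathcal V$.

In case a, a polar vector has $p=0$ a.e. on $E\cap I$. Then $p=\dot p=0$ at an accumulation point of these zeros, so $y=0$. In cases b and c, a polar vector has

$$p=\lambda n,\quad\lambda\ge0,\qquad\text{a.e. on }E\cap I \tag{A3}$$

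In case b, Lemma 1 gives $y=0$. Thus $v^\circ=0$ satisfies Eq. (A2) in cases a and b.

In case c, choose $e\perp n(t_0)$ with $q_0:=n(t_0)^TD^2g(r(t_0))[e,e]>0$. Fix a normed seven-dimensional subspace of $C_c^\infty(0,1)$. For $\varphi$ in this space, put

$$v_\varphi(t)=\mathbf 1_E(t)\,\varphi''(s)\,P(t)e,\qquad s=(t-t_0)/\ell$$

The linear map $\varphi\mapsto Lv_\varphi$ takes values in $\mathbb R^6$, so its kernel contains a unit vector $\varphi_\ell$. Take $v^\circ=v_{\varphi_\ell}$.

Suppose that Eq. (A2) fails along a sequence $\ell\to0$. Then there are nonzero solutions $p_\ell$ that satisfy Eq. (A3) and make the second integral in Eq. (A1) nonpositive. Normalize them by $\|p_\ell(t_0)\|+\ell\|\dot p_\ell(t_0)\|=1$.

Along a subsequence, $\varphi_\ell\to\varphi\ne0$, and $p_\ell(t_0+\ell s)$ converges uniformly on $[0,1]$ to a nonzero affine function of $s$. The rescaled indicator of $E$ tends to one in $L^1(0,1)$. By Eq. (A3), the affine limit is therefore $\bar\lambda(s)n(t_0)$, with $\bar\lambda>0$ on $(0,1)$.

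The same convergence of the indicator gives

$$\ell^{-2}\delta_{v^\circ}(t_0+\ell s)\to\varphi(s)e\quad\text{in }C^1[0,1]$$

Consequently

$$\ell^{-5}\int_Ip_\ell^TD^2g(r)[\delta_{v^\circ},\delta_{v^\circ}]\to q_0\int_0^1\bar\lambda\varphi^2\,ds>0 \tag{A4}$$

This contradiction proves the claim.

Now fix $\ell$. Choose $w_0,\dots,w_6\in\mathcal V$ such that the simplex with vertices $Lw_j$ contains $-Q(v^\circ)$ in its interior. Put $w^\circ=-\mathbf 1_En$. For small $\varepsilon>0$ and all $\xi\in B$, the point $-Q(v^\circ)-\varepsilon Lw^\circ+\varepsilon\xi$ lies in this simplex. Let $\vartheta_j(\xi)$ be its barycentric coordinates, and set

$$w_\xi=\varepsilon w^\circ+\sum_j\vartheta_j(\xi)w_j,\qquad v_\xi=av^\circ+a^2w_\xi$$

Then $Lw_\xi=-Q(v^\circ)+\varepsilon\xi$. As $a\downarrow0$, uniformly on $B$,

$$\Phi(v_\xi)=a^2\varepsilon\xi+o(a^2)$$

For small $a$, properties 1 and 3 hold with $\beta=a^2\varepsilon$. In case a, property 2 follows from $\|v_\xi\|_\infty<k$. In cases b and c, it follows from that bound and $n^Tv_\xi\le-a^2\varepsilon$ on $E\cap I$. ∎

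For the force $f$ of Sec. V, use the adjoint system

$$\dot p_r=-f_r^Tp,\qquad\dot p=-p_r-f_V^Tp$$

with terminal value $(p_r,p)=y$, and the normalization $\|p(t_0)\|+\ell\|p_r(t_0)\|=1$. Equation (A1) holds with the full second derivative of $f$ in $(r,V)$, evaluated on $(\delta_v,\dot\delta_v)$. Case a and the rescaled limits are unchanged.

If $f$ does not depend on $V$, Eq. (A4) holds with $f_{rr}$ in place of $D^2g$. Otherwise the integral, divided by $\ell^3$, tends to $n^Tf_{VV}[e,e]\int_0^1\bar\lambda(\varphi')^2ds>0$. The rest of the proof is the same.

## Appendix B: Proof of Lemma 4

The set $D$ is a countable union of sets $E$ on which the closed ball of some fixed radius $k>0$ about $\tau(t)$ lies in $\operatorname{int}K(t)$. Let $t_0\in E$ be a density point different from every $t_i$. There are arbitrarily small $\ell$ for which $t_0+\ell$ is also a density point of $E$ and $I$ contains no $t_i$. Consider only such $\ell$.

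Put $n_0=n(t_0)$, $s=(t-t_0)/\ell$, and $\varphi(s)=s^2(1-s)^2$. For $\xi=(\xi_1,\xi_2)\in B$, define

$$v_\xi=\frac k4\,\mathbf 1_E(t)\left[\varphi''(s)n_0+\mathbf 1_{[1/3,2/3]}(s)(\xi_1+s\xi_2)\right]$$

Then $\|v_\xi\|\le k$. As $\ell\to0$, uniformly in $\xi$,

$$\frac{4}{k\ell^2}\,\delta(t_0+\ell s)\to\varphi(s)n_0+Y_\xi(s)\quad\text{in }C^1[0,1]$$

where $Y_\xi''=\mathbf 1_{[1/3,2/3]}(\xi_1+s\xi_2)$ with zero initial data.

The map $\xi\mapsto(Y_\xi(1),Y_\xi'(1))$ is a linear isomorphism, because the Gram matrix of $1$ and $s$ on $[1/3,2/3]$ is nonsingular. Also $\varphi(1)=\varphi'(1)=0$. Brouwer's theorem therefore gives $\xi_\ell\to0$ with $\Phi(v_{\xi_\ell})=0$.

For this choice, $\delta$ is nonzero on $1/8\le s\le7/8$, and its direction tends uniformly to $n_0$ there.

On $0<s\le1/8$ we have $\varphi''>0$, so $v_{\xi_\ell}$ is a nonnegative multiple of $n_0$. It is not zero a.e. on any interval $[t_0,t]$, because $t_0$ is a density point. By Eq. (12), $\delta$ is nonzero and within an angle $O(\ell)$ of $n_0$. The backward form of Eq. (12) gives the same conclusion on $7/8\le s<1$.

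For small $\ell$, continuity of $n$ now gives $\delta(t)\in\operatorname{int}\mathcal C(t)$ throughout the interior of $I$. The corridor is a convex cone, so $\rho+\delta\in\operatorname{int}\mathcal C(t)$ at all those times that belong to $I_c$. This includes times when the given trajectory is at the apex. The thrust acceleration remains in $\operatorname{int}K(t)$ on $D\cap I$.

These intervals, taken short enough to keep the state within $\varepsilon$, form a Vitali cover of almost all of $D$. Gluing the changes as in the proof of Lemma 3 completes the proof. ∎
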